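\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MRTm}{MRT$^{-}$}

\title{Minimum Risk Training for Structured Prediction:\\ A Sharp Threshold for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Minimum risk training (MRT) tunes a model on a task metric by renormalizing its probabilities, raised to a power $\alpha$, over a few sampled outputs and the reference. The update is a biased gradient, and it has been an open question when it minimizes the risk. We answer this question for log-linear models whose features can rank outputs by cost with margin $\gamma$. If $\gamma>\alpha/(2+3\alpha)$, MRT reaches arbitrarily small risk from every initialization and with every constant step size. If $\gamma<\alpha/(2+3\alpha)$, it can fail. For the unbiased gradient the threshold is $1/3$, so the bias of MRT is an advantage. With small $\alpha$, MRT attains the rate of the perceptron up to a logarithmic factor.
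\end{abstract}

\section{Introduction}

Translation and speech recognition systems are judged by metrics such as BLEU or word error rate, and there is a long tradition of training them directly on these metrics \citep{Och:03,SmithEisner:06}. The natural objective is the expected cost, or risk, of an output drawn from the model. Since the output space is too large to enumerate, \citet{ShenETAL:16} proposed to sample a few candidates, add the reference, and renormalize the model over this list after raising its probabilities to a small power $\alpha$. This procedure, known as minimum risk training (MRT), has become a standard tool, together with variants that omit the reference \citep{EdunovETAL:18,PrabhavalkarETAL:18}. Its update is not an unbiased gradient of the risk, which sets it apart from REINFORCE \citep{Williams:92,KoolETAL:19} and puts it outside the theory of stochastic gradient descent. Even for unbiased gradients, global guarantees are delicate because the risk is not convex. For log-linear models, the closest results are due to \citet{MeiETAL:23} and \citet{LinETAL:25}. They treat a single input, assume that the features can reproduce the ordering of the rewards, and impose further conditions on inner products between features.

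\citet{ChoshenETAL:20} showed by an example that MRT can settle at a point that optimizes neither the risk nor the expectation of its own renormalized objective. They pointed out that the method is thus left without a theory that explains its success. To our knowledge, no global convergence guarantee has been given since. In this paper we determine when MRT succeeds for log-linear models on separable data. Above the critical margin $\alpha/(2+3\alpha)$, it reaches any level of risk in polynomial time, for every input distribution (Theorem~\ref{thm:hit}). On a finite training set we also find the exact order of the risk and the limiting direction of the weights (Theorem~\ref{thm:last}). Below the critical margin, two inputs suffice to make it fail (Theorem~\ref{thm:fail}). The same theorems show that the critical margin is $1/3$ for the exact gradient, for REINFORCE with a leave-one-out baseline, and for MRT without the reference. At every margin below $1/3$, MRT with a suitable $\alpha$ therefore solves problems on which the gradient it was meant to approximate fails.

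\section{Minimum Risk Training for Structured Prediction}

Inputs $x$ are drawn from a distribution $p$. Each input has a set $\Y(x)$ of at most $M$ outputs, a cost function $\Delta(x,\cdot)$ with values in $[0,1]$, and a reference $y^*\in\Y(x)$ of cost zero. Given features $\phi(x,y)\in\mathbb{R}^d$, the model and its risk are
\begin{align*}
\pi_w(y|x)=\frac{e^{\ip{w}{\phi(x,y)}}}{\sum_{y'\in\Y(x)}e^{\ip{w}{\phi(x,y')}}},
\qquad
R(w)=\E_{p(x)}\sum_{y\in\Y(x)}\pi_w(y|x)\Delta(x,y).
\end{align*}
We drop $x$ and $w$ from the notation where they are clear.

One step of MRT draws a fresh input, samples $k\ge1$ outputs independently from $\pi$, and appends $y^*$. Duplicates may be removed, as in \citet{ShenETAL:16}, or kept. Our results hold for either convention. If $n_y$ is the multiplicity of $y$ in the resulting list, the renormalized distribution is
\begin{align}\label{eq:Q}
Q(y)=\frac{n_y\,\pi(y)^\alpha}{\sum_{y'}n_{y'}\,\pi(y')^\alpha}.
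\end{align}
MRT takes a gradient step on $\sum_yQ(y)\Delta(y)$ with the list held fixed. This gradient equals $\alpha\,\mathrm{Cov}_Q(\Delta,\phi)$. Call $(y,y')$ a \emph{ranked pair} if $\Delta(y)<\Delta(y')$, and write $z_{yy'}=\phi(y)-\phi(y')$. After expanding the covariance over ranked pairs and absorbing the factor $\alpha$ into a constant step size $\eta>0$, the update reads
\begin{align}\label{eq:update}
w_{t+1}=w_t+\eta g_t,\qquad
g=\sum_{(y,y')}c_{yy'}z_{yy'},\qquad
c_{yy'}=Q(y)Q(y')\big(\Delta(y')-\Delta(y)\big).
\end{align}
In this form it is defined for all $\alpha\ge0$. The \emph{total weight} $\lambda=\sum_{(y,y')}c_{yy'}$ of a step lies in $[0,1]$.

Two related methods share the form \eqref{eq:update}. We write \MRTm{} for the variant with $k\ge2$ that does not append the reference. With $\alpha=0$ and duplicates kept, it is REINFORCE with a leave-one-out baseline, up to a factor $(k-1)/k$. We write ER for the choice $Q=\pi$, which gives the exact negative gradient of the risk on the sampled input. In formulas for ER we set $\alpha=0$ and $k=1$. Table~\ref{tab:methods} assigns two exponents $a$ and $b$ to each method, whose meaning is explained in the next section.

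\begin{table}[t]
\centering
\caption{Exponents and critical margins of the three methods.}
\label{tab:methods}
\begin{tabular}{llccc}
\toprule
method & distribution $Q$ & $a$ & $b$ & $\gamma^*=b/(2a+b)$\\
\midrule
MRT & \eqref{eq:Q}, samples and reference & $1+\alpha$ & $\alpha$ & $\alpha/(2+3\alpha)$\\
\MRTm{} & \eqref{eq:Q}, samples only & $1+\alpha$ & $1+\alpha$ & $1/3$\\
ER & $\pi$ & $1$ & $1$ & $1/3$\\
\bottomrule
\end{tabular}
\end{table}

From here on, $\E$ denotes the expectation over one step, given the past. We use the following standard facts \citep{Neveu:75}. A nonnegative supermartingale started at $1$ stays at most $1/\delta$ forever with probability at least $1-\delta$ (Ville's inequality). A sum of adapted variables in $[0,1]$ is finite if and only if the sum of their conditional means is, almost surely (the conditional Borel--Cantelli lemma). A square-integrable martingale $U_t$ converges almost surely where its predictable variation $\langle U\rangle_t$ stays bounded, and satisfies $U_t=O(1+\langle U\rangle_t^r)$ almost surely for each $r>1/2$.

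\section{Convergent Behaviour in Minimum Risk Training}

We study problems in which some weight vector ranks the outputs correctly.

\begin{definition}\label{def:margin}
A problem has \emph{margin} $\gamma\in(0,1]$ if there is a unit vector $u$ such that $\ip{u}{z_{yy'}}\ge\gamma$ and $\|z_{yy'}\|\le1$ for every input and every ranked pair.
\end{definition}

If all outputs other than the reference have the same cost, this is the separability condition of the structured perceptron \citep{Collins:02}. For graded costs it is a quantitative form of the order preservation of \citet{MeiETAL:23}. Theorem~\ref{thm:order} will show that separating only the reference is then not enough.

The \emph{score gap} of a ranked pair is $m_{yy'}=\ip{w}{z_{yy'}}=\log(\pi(y)/\pi(y'))$. A pair receives little weight when its gap is large in either direction. Pairs with a large positive gap $m$ are already ranked correctly, and their weight fades like $e^{-am}$. An error of depth $h$, that is, a gap of $-h$, is corrected with a weight that may be as small as $e^{-bh}$. The danger is that updates on correct pairs deepen an error so quickly that it is never repaired. MRT is protected by an asymmetry. The worse member of a pair has to be sampled, whereas the reference is always present, so that $b<a$. The following theorem quantifies this protection.

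\begin{thm}\label{thm:hit}
Run any method of Table~\ref{tab:methods} on a problem with margin $\gamma>\gamma^*$, from any $w_0$ and with any $\eta>0$. For $\varepsilon,\delta\in(0,1)$, let $\tau=\inf\{t:R(w_t)\le\varepsilon\}$ and
\begin{align*}
\ell=\log\frac{(k+1)^3M^2}{\varepsilon},\qquad
P_0=\|w_0\|+\sqrt{2\eta\log(1/\delta)}+\frac{\ell+1+\eta/2}{\gamma}.
\end{align*}
Put $\sigma=\frac12-\frac{b(1-\gamma)}{4a\gamma}\in(0,\frac12]$ and $C=(56/\sigma)^{1/(2\sigma)}$. With probability at least $1-\delta$,
\begin{align}\label{eq:time}
\tau\le\frac{(k+1)^2\,C^2P_0^2\,\big(Me^{CP_0}\big)^{b}}{\eta\,\varepsilon^{a}}.
\end{align}
In particular, $\inf_tR(w_t)=0$ almost surely.
\end{thm}

With the other parameters fixed, the bound is polynomial in $1/\varepsilon$. It depends neither on the input distribution nor on the dimension. To prove it we need a measure of the deepest error.

\begin{definition}
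The \emph{depth} of $w$ is $h(w)=\max\{0,\sup(-m_{yy'})\}$, where the supremum runs over all inputs and ranked pairs.
\end{definition}

\begin{lemma}\label{lem:bounds}
On a problem with margin $\gamma$, the following hold for every $w$ and every real $L$:
\begin{align}
\E\sum_{(y,y'):\,m_{yy'}>L}c_{yy'}\,e^{m_{yy'}-L}&\le kMe^{-aL},\label{eq:upper}\\
\E\lambda&\ge\frac{R(w)^a}{(k+1)^2\,(Me^{h(w)})^{b}},\label{eq:lower}\\
h(w)\ip{u}{w}&\le\frac{1-\gamma}{2}\,\|w\|^2.\label{eq:geometry}
\end{align}
\end{lemma}

\textit{Proof.} For \eqref{eq:upper}, fix the input and the worse output $y'$. If $y$ is in the list and $m_{yy'}>L$, then $Q(y')\le n_{y'}e^{-\alpha m_{yy'}}\le n_{y'}e^{-\alpha L}$. Moreover, $e^{m_{yy'}}\le1/\pi(y')$. Since $\sum_yQ(y)=1$, the terms that belong to $y'$ add up to at most $n_{y'}e^{-aL}/\pi(y')$. As $y'$ has positive cost, it is not the reference, and the mean of $n_{y'}$ is at most $k\pi(y')$. Summing over $y'$ proves the claim. For ER, the terms that belong to $y'$ add up to at most $e^{-L}$ directly.

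For \eqref{eq:lower}, fix the input, write $h=h(w)$, and let $Z$ be the set of outputs of cost zero. Every $y\in Z$ and $y'\notin Z$ satisfy $\pi(y')\le e^h\pi(y)$. Hence $\pi(Z)\ge e^{-h}/M$, and $Q(Z)\ge e^{-\alpha h}/(k+1)$ whenever the list meets $Z$. The first sample $y_1$ has $Q(y_1)\ge\pi(y_1)^\alpha/(k+1)$. If the list meets $Z$, we get
\begin{align*}
\lambda\ge Q(Z)Q(y_1)\Delta(y_1)\ge\frac{e^{-\alpha h}}{(k+1)^2}\,\pi(y_1)^\alpha\Delta(y_1).
\end{align*}
For MRT the list always meets $Z$. For \MRTm{}, the second sample lies in $Z$ with probability at least $e^{-h}/M$, independently of $y_1$. The mean of $\pi(y_1)^\alpha\Delta(y_1)$ is
\begin{align*}
\sum_y\pi(y)^a\Delta(y)\ge\sum_y\big(\pi(y)\Delta(y)\big)^a\ge M^{-\alpha}\Big(\sum_y\pi(y)\Delta(y)\Big)^a.
\end{align*}
Jensen's inequality over the input gives \eqref{eq:lower}. For ER, use $\lambda\ge\pi(Z)\sum_y\pi(y)\Delta(y)$.

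Inequality \eqref{eq:geometry} is trivial if $\ip{u}{w}\le0$ or $h(w)=0$. Otherwise it follows by taking the supremum over $z=z_{yy'}$ in
\begin{align*}
-\ip{w}{z}\ip{w}{u}=\frac{\ip{w}{u-z}^2-\ip{w}{u+z}^2}{4}\le\frac{\|u-z\|^2}{4}\|w\|^2\le\frac{1-\gamma}{2}\|w\|^2.\qquad\square
\end{align*}

\textit{Proof of Theorem~\ref{thm:hit}.} As in the analysis of the perceptron \citep{Novikoff:62}, we compare the growth of $\|w_t\|$ with the progress along $u$. We will show that, before time $\tau$, the norm grows at most like a power less than one of the progress. This forces both to stay bounded. Write $\rho=b/a\le1$, $h_t=h(w_t)$, and $\bar\lambda_t=\E\lambda_t$.

We first bound the norm. Let $L_t=\rho h_t+\ell$. For $t<\tau$, the inequality $2a-1\ge b$ and \eqref{eq:lower} give
\begin{align}\label{eq:level}
kMe^{-aL_t}\le\frac{\varepsilon^a}{(k+1)^2(Me^{h_t})^b}\le\bar\lambda_t.
\end{align}
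Define $D_t=\ip{w_t}{g_t}-(L_t+1)\lambda_t=\sum c_{yy'}(m_{yy'}-L_t-1)$. Since the $c_{yy'}$ sum to at most one, convexity yields
\begin{align*}
e^{D_t}\le1+\sum c_{yy'}\big(e^{m_{yy'}-L_t-1}-1\big)
\le1-\Big(1-\frac1e\Big)\lambda_t+\frac1e\sum_{m_{yy'}>L_t}c_{yy'}e^{m_{yy'}-L_t}.
\end{align*}
By \eqref{eq:upper} and \eqref{eq:level}, $\E e^{D_t}\le1-(1-2/e)\bar\lambda_t\le e^{-\bar\lambda_t/4}$ for $t<\tau$. Ville's inequality shows that with probability at least $1-\delta$,
\begin{align*}
\sum_{s<t}\big(D_s+\bar\lambda_s/4\big)\le\log(1/\delta)\qquad\text{for all finite }t\le\tau.
\end{align*}
The rest of the proof takes place on this event and concerns only such $t$. Put $B=\ell+1+\eta/2$. As $\|g_s\|^2\le\lambda_s^2\le\lambda_s$, we have
\begin{align*}
\|w_{s+1}\|^2-\|w_s\|^2\le2\eta D_s+2\eta\lambda_s(\rho h_s+B).
\end{align*}
Define the nondecreasing sequences
\begin{align*}
N_t=\frac{28P_0^2}{\sigma}+2\eta\sum_{s<t}\lambda_s(\rho h_s+B),\qquad
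P_t=P_0+\gamma\eta\sum_{s<t}\lambda_s.
\end{align*}
Summing over $s$ and using $\|w_0\|^2+2\eta\log(1/\delta)\le P_0^2$, we obtain
\begin{align}\label{eq:N}
\|w_t\|^2+\frac{\eta}{2}\sum_{s<t}\bar\lambda_s+\frac{27P_0^2}{\sigma}\le N_t.
\end{align}

Next we bound $N_t$ in terms of $P_t$. The margin gives $\ip{u}{g_s}\ge\gamma\lambda_s$, and so
\begin{align}\label{eq:P}
P_t\le\ip{u}{w_t}+2P_0\le\|w_t\|+2P_0.
\end{align}
Together with \eqref{eq:geometry} and $h_t\le\|w_t\|$, this implies $h_tP_t\le\frac{1-\gamma}{2}\|w_t\|^2+2P_0\|w_t\|$. By the definitions, $\rho(1-\gamma)/(2\gamma)=1-2\sigma$ and $B/\gamma\le P_0$. Also $\rho/\gamma\le3$, because $\gamma>\gamma^*=\rho/(2+\rho)$. Therefore
\begin{align*}
\frac{(\rho h_t+B)P_t}{\gamma}
&\le(1-2\sigma)\|w_t\|^2+7P_0\|w_t\|+2P_0^2\\
&\le(1-\sigma)\|w_t\|^2+\Big(\frac{49}{4\sigma}+2\Big)P_0^2
\;\le\;(1-\sigma)N_t,
\end{align*}
where the last step uses \eqref{eq:N} and $\sigma\le1/2$. Since $2(1-\sigma)\ge1$, Bernoulli's inequality gives
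\begin{align*}
N_{t+1}\le N_t\Big(1+2(1-\sigma)\frac{P_{t+1}-P_t}{P_t}\Big)\le N_t\Big(\frac{P_{t+1}}{P_t}\Big)^{2(1-\sigma)}.
\end{align*}

Finally, \eqref{eq:N} and \eqref{eq:P} give $P_t^2\le2\|w_t\|^2+8P_0^2\le2N_t$. Iterating the last display, we find
\begin{align*}
\frac{2N_t}{P_0^2}\le\frac{56}{\sigma}\Big(\frac{P_t^2}{P_0^2}\Big)^{1-\sigma}\le\frac{56}{\sigma}\Big(\frac{2N_t}{P_0^2}\Big)^{1-\sigma},
\end{align*}
that is, $2N_t\le C^2P_0^2$. By \eqref{eq:N}, we conclude that $h_t\le CP_0$ and $\eta\sum_{s<t}\bar\lambda_s\le C^2P_0^2$. By \eqref{eq:lower}, each $\bar\lambda_s$ with $s<\tau$ is at least $\varepsilon^a(k+1)^{-2}(Me^{CP_0})^{-b}$. Every finite $t\le\tau$ is thus at most the right side of \eqref{eq:time}, and so is $\tau$. $\square$

In structured prediction, $M$ is exponential in the length of the output. MRT can remove this dependence because $b=\alpha$ may be chosen small.

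\begin{cor}\label{cor:rate}
Run MRT on a problem with any margin $\gamma>0$, using $w_0=0$, $\eta=\ell$, and $\alpha\le1/(224^2P_0)$. With probability at least $1-\delta$,
\begin{align*}
\tau=O\left(\frac{k^2}{\varepsilon}\left(\frac{\ell}{\gamma^2}+\log\frac1\delta\right)\right),
\end{align*}
where the implied constant is absolute.
\end{cor}

\textit{Proof.} We have $\alpha\le\gamma/\ell\le\gamma$, hence $\gamma>\gamma^*$, $\sigma\ge1/4$, and $C\le224^2$. It follows that $e^{\alpha CP_0}\le e$ and $(M/\varepsilon)^\alpha\le e$. Insert these bounds and $P_0^2/\eta=O(\ell/\gamma^2+\log(1/\delta))$ into \eqref{eq:time}. $\square$

For fixed $k$, this is the rate $1/(\gamma^2\varepsilon)$ of the perceptron up to the factor $\ell$. A polynomial dependence on $M$ cannot be avoided if $\alpha>0$ and $\eta$ are held fixed. To see this, take a single input whose reference has feature $1$, while the other $M-1$ outputs have feature $0$ and cost $1$. Then $g=\lambda\le ke^{-\alpha w}$, so $e^{\alpha w}$ grows by at most $k(e^{\alpha\eta}-1)$ per step. Risk $1/2$ requires $e^w\ge M-1$, which takes at least $((M-1)^\alpha-1)/(k(e^{\alpha\eta}-1))$ steps from $w_0=0$.

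Theorem~\ref{thm:hit} concerns the best iterate. On a finite training set, the whole sequence can be described, and its limit does not depend on the values of the costs.

\begin{definition}
Suppose that there are finitely many inputs, each with positive probability and at least two outputs, and that only the references have cost zero. Let $i=(x,y)$ range over all inputs and their outputs $y\ne y^*$, put $z_i=\phi(x,y^*)-\phi(x,y)$, and let $\mu(w)=\min_i\ip{w}{z_i}$. We call such a problem \emph{finite}. Its \emph{maximum-margin direction} $\hat w$ is the maximizer of $\mu$ over unit vectors.
\end{definition}

On a problem with margin $\gamma$ we have $\hat\gamma=\mu(\hat w)\ge\gamma>0$. The maximizer is then unique, since $\mu$ is concave and positively homogeneous.

\begin{thm}\label{thm:last}
Consider MRT with $\alpha>0$, \MRTm{} with $0<\alpha<k-1$, or ER. On a finite problem with margin $\gamma>\gamma^*$, for every $w_0$ and every $\eta>0$, almost surely
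\begin{align*}
R(w_t)=\Theta\big(t^{-1/(1+\alpha)}\big)\qquad\text{and}\qquad\frac{w_t}{\|w_t\|}\to\hat w.
\end{align*}
\end{thm}

\textit{Proof.} Constants may depend on the problem and on the method. Let
\begin{align*}
F(w)=\sum_{i=(x,y)}p(x)\Delta(x,y)e^{-a\ip{w}{z_i}},\qquad v(w)=-\frac{\nabla F(w)}{aF(w)}.
\end{align*}
The vector $v$ is a convex combination of the $z_i$, so $\hat\gamma\le\|v\|\le1$. We have $F=\Theta(e^{-a\mu})$ everywhere and $R=\Theta(e^{-\mu})$ where $\mu\ge0$. Moreover, $R\to0$ forces $\mu\to\infty$.

We first show that, for some $\kappa>0$ and $\nu\in(0,1]$ and uniformly over $\mu(w)\ge0$,
\begin{align}\label{eq:local}
\E g=\kappa Fv+O(F^{1+\nu}),\qquad\E\|g\|^2=O(F^{1+\nu}).
\end{align}
For ER, $g=\sum_{y\ne y^*}\Delta(y)e^{-m_{y^*y}}z_{y^*y}+O(e^{-2\mu})$, so $\kappa=\nu=1$ will do. For the other methods, $g=0$ if all samples equal $y^*$, and three cases remain.
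\begin{itemize}
\item Exactly one sample $y$ differs from $y^*$. With $m=m_{y^*y}$, this has probability $ke^{-m}(1+O(e^{-\mu}))$ given the input. The multiplicity $n\ge1$ of $y^*$ depends only on the method, and
\begin{align*}
Q(y^*)Q(y)=\frac{ne^{-\alpha m}}{(n+e^{-\alpha m})^2}=\frac{e^{-\alpha m}}{n}\big(1+O(e^{-\alpha\mu})\big).
\end{align*}
This case contributes $(k/n)Fv+O((e^{-\mu}+e^{-\alpha\mu})F)$ to $\E g$, and $O(e^{-\alpha\mu}F)$ to $\E\|g\|^2$.
\item At least two samples differ from $y^*$, and $y^*$ is in the list. This has probability $O(e^{-2\mu})$, and $\|g\|\le1-Q(y^*)=O(e^{-\alpha\mu})$. Both contributions are $O(e^{-\mu}F)$.
\item The list does not contain $y^*$. This occurs only for \MRTm{}, with probability $O(e^{-k\mu})$. Both contributions are $O(e^{-(k-a)\mu}F)$, where $k>a$ by assumption.
\end{itemize}
This proves \eqref{eq:local}. Since $\log F$ has a bounded Hessian and $\|g\|\le1$, the values $F_t=F(w_t)$ and $v_t=v(w_t)$ satisfy
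\begin{align}\label{eq:taylor}
\log\frac{F_{t+1}}{F_t}=-a\eta\ip{v_t}{g_t}+O(\|g_t\|^2),\qquad
\Big(\frac{F_{t+1}}{F_t}\Big)^{\pm1}=1\mp a\eta\ip{v_t}{g_t}+O(\|g_t\|^2).
\end{align}

We now prove convergence. By \eqref{eq:local} and \eqref{eq:taylor}, for every small enough $f>0$ we have $\E F_{t+1}\le F_t$ whenever $F_t\le f$. By Theorem~\ref{thm:hit}, $F_t$ almost surely falls below $\delta f$ at some time. By Ville's inequality, it then stays at most $f$ forever with probability at least $1-\delta$. As $\delta$ and $f$ are arbitrary, $F_t\to0$ almost surely.

For the rate, let $X_t=1/F_t$ and $X_t^*=\max_{s\le t}X_s$. For all large $t$, \eqref{eq:local} and \eqref{eq:taylor} show that $X_{t+1}-X_t$ has conditional mean $a\eta\kappa\|v_t\|^2+O(F_t^\nu)=\Theta(1)$ and conditional second moment $O(X_t^{1-\nu})$. Thus $X_t=\Theta(t)+U_t$ for a martingale with $\langle U\rangle_t=O((t+X_t^*)^{2-\nu})$. Choosing $r>1/2$ with $r(2-\nu)<1$ gives $\max_{s\le t}|U_s|=o(t+X_t^*)$. It follows that $X_t^*=O(t)$, and then that $X_t=\Theta(t)$. Hence $R(w_t)=\Theta(F_t^{1/a})=\Theta(t^{-1/a})$.

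For the direction, we argue as in the analyses of exponential losses by \citet{Telgarsky:13} and \citet{NacsonETAL:19}. We now know that $\sum_tF_t^{1+\nu}<\infty$. By \eqref{eq:local}, $\sum_t\|g_t\|^2$ is finite, and the martingales $\sum_s(g_s-\E g_s)$ and $\sum_s\ip{v_s}{g_s-\E g_s}$ converge. With $\mu(w_t)=-\frac1a\log F_t+O(1)$ and \eqref{eq:taylor}, this yields
\begin{align*}
w_t=\eta\kappa\sum_{s<t}F_sv_s+O(1),\qquad
\mu(w_t)=\eta\kappa\sum_{s<t}F_s\|v_s\|^2+O(1).
\end{align*}
Since $\|v_s\|\ge\hat\gamma$, we get $\mu(w_t)\ge\hat\gamma\|w_t\|-O(1)$. Also $\|w_t\|\ge\mu(w_t)\to\infty$. Every limit point of $w_t/\|w_t\|$ therefore maximizes $\mu$ and equals $\hat w$. $\square$

\section{Degenerate Behaviour in Minimum Risk Training}

Below the critical margin, a model can become ever more confident about a wrong output, although the input in question keeps being presented and a perfect solution exists. That gradients vanish on such inputs has been observed by \citet{RazinETAL:24}. The next theorem shows that the effect can be permanent at every margin below the threshold of Theorem~\ref{thm:hit}.

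\begin{thm}\label{thm:fail}
Fix a method of Table~\ref{tab:methods} and $0<\gamma<\gamma^*$. There is a problem with margin $\gamma$ in $\mathbb{R}^2$, with two inputs and two outputs per input, that has the following property. Let the second input have probability $q\in(0,1)$. For every $w_0$ and every $\eta>0$, with positive probability $R(w_t)\to q$. For fixed $w_0$ and $\eta$, this probability tends to one as $q\to0$.
\end{thm}

The limiting risk can thus be arbitrarily close to its worst possible value. The proof rests on a lemma that shows how one pair can dominate training forever. Single out one ranked pair of one input of positive probability, and let $z$ be its feature difference. Split the total weight as $\lambda=\lambda'+\lambda''$, where $\lambda'$ is the weight of this pair.

\begin{lemma}\label{lem:trap}
Suppose that all ranked pairs have $\|z_{yy'}\|\le1$ and that $\E\lambda'>0$ at every $w$. Let $v_1,\dots,v_n$ be vectors with $\ip{z}{v_j}>0$, and put $J(w)=\min_j\ip{w}{v_j}$. Suppose that $\E\lambda''/\E\lambda'\to0$ uniformly as $J(w)\to\infty$. Then for each $\delta\in(0,1)$ there is a $J_1$ such that $J(w_0)\ge J_1$ implies $J(w_t)\to\infty$ with probability at least $1-\delta$.
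\end{lemma}

\textit{Proof.} Choose $\omega\in(0,1]$ with $\omega\|v_j\|\le\ip{z}{v_j}/2$ for all $j$. Choose $J_0$ so that $\E\lambda''\le\omega\,\E\lambda'/4$ whenever $J(w)\ge J_0$. By convexity, $e^{\lambda''-\omega\lambda'}\le1+2\lambda''-\omega\lambda'/2$, and the right side has mean at most one in this region. By Ville's inequality, with probability at least $1-\delta$,
\begin{align}\label{eq:dominate}
\sum_{s<t}\lambda_s''\le\omega\sum_{s<t}\lambda_s'+\log(1/\delta)
\end{align}
up to and including the first time at which $J(w_t)<J_0$. For such $t$ and all $j$,
\begin{align}\label{eq:drift}
\ip{w_t}{v_j}\ge\ip{w_0}{v_j}+\frac{\eta}{2}\ip{z}{v_j}\sum_{s<t}\lambda_s'-\eta\|v_j\|\log(1/\delta).
\end{align}
With $J_1=J_0+\eta\max_j\|v_j\|\log(1/\delta)$, the region is therefore never left. If $\sum_s\lambda'_s$ were finite, then $w_t$ would converge by \eqref{eq:dominate}. Since $\E\lambda'$ is positive and continuous in $w$, the conditional means of the $\lambda'_s$ would have an infinite sum. By the conditional Borel--Cantelli lemma this has probability zero. Now \eqref{eq:drift} gives $J(w_t)\to\infty$. $\square$

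\textit{Proof of Theorem~\ref{thm:fail}.} Each input has its reference and one wrong output of cost $1$. Choose unit vectors $u$ and $z_2$ with $\ip{u}{z_2}=\gamma$, and let $z_1=\frac{\gamma}{1-\gamma}(u-z_2)$. These are the feature differences of the two inputs. Since $\gamma<1/3$,
\begin{align*}
\ip{u}{z_1}=\gamma,\qquad\|z_1\|^2=\frac{2\gamma^2}{1-\gamma}\le1,\qquad\ip{z_1}{z_2}=-\gamma,
\end{align*}
so the problem has margin $\gamma$. Write $m_j=\ip{w}{z_j}$, and let $\lambda'$ be the weight of the pair of the first input.

Suppose that $m_1\ge0$. On the first input, the wrong output is the first sample with probability at least $e^{-m_1}/2$. Given this, the reference is in the list with probability at least $1/2$, and the weight is then at least $e^{-\alpha m_1}/(k+1)^2$. On the second input, the weight is zero unless both outputs are in the list, and it is then at most $Q(y^*)\le(k+1)e^{\alpha m_2}$. For \MRTm{}, the reference is in the list with probability at most $ke^{m_2}$. Hence
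\begin{align*}
\E\lambda'\ge\frac{(1-q)e^{-am_1}}{4(k+1)^2},\qquad\E\lambda''\le q(k+1)^2e^{bm_2}.
\end{align*}
The same bounds hold for ER, whose weight on input $j$ is $e^{m_j}/(1+e^{m_j})^2$.

Take $v_1=z_1$ and $v_2=-az_1-bz_2$. Where $\ip{w}{v_1}\ge0$, the ratio $\E\lambda''/\E\lambda'$ is at most $4(k+1)^4\frac{q}{1-q}e^{-\ip{w}{v_2}}$. Furthermore,
\begin{align*}
\ip{z_1}{v_2}=b\gamma-\frac{2a\gamma^2}{1-\gamma},
\end{align*}
which is positive exactly when $\gamma<b/(2a+b)=\gamma^*$. Lemma~\ref{lem:trap} applies with $z=z_1$. If $J(w_t)\to\infty$, then $m_1\to\infty$ and $-bm_2=\ip{w_t}{v_2}+am_1\to\infty$, so that $R(w_t)\to q$.

It remains to reach $J\ge J_1$ from an arbitrary $w_0$. If only the first input is presented, then $w_t=w_0+\eta z_1\sum_{s<t}\lambda_s'$, and the sum diverges almost surely by the argument in Lemma~\ref{lem:trap}. So there is a $T$ such that $T$ such steps lead to $J\ge J_1$ with probability at least $1-\delta$. The probability that $R(w_t)\to q$ is then at least $(1-q)^T(1-\delta)^2$. For $q\le1/2$, both $J_1$ and $T$ can be chosen independently of $q$. Letting first $q$ and then $\delta$ tend to zero proves the last claim. $\square$

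Definition~\ref{def:margin} asks for a margin on all ranked pairs. For MRT with $k=1$, only pairs that contain the reference occur, and the proof of Theorem~\ref{thm:hit} needs the condition only for these. With two or more samples, this weaker condition guarantees nothing at any margin below one.

\begin{thm}\label{thm:order}
Consider MRT with $\alpha>0$, $k\ge2$ and $\eta>0$, and let $\gamma,\delta\in(0,1)$. There are a problem with one input, in which the conditions of Definition~\ref{def:margin} hold for all pairs that contain the reference, and a $w_0$, such that $R(w_t)\to1/2$ with probability at least $1-\delta$.
\end{thm}

\textit{Proof.} Choose $0<s<\min\{1-\gamma,\alpha/(1+2\alpha)\}$. Let the outputs $y^*,y_1,y_2$ have scalar features $1,0,s$ and costs $0,\frac12,1$. The pairs that contain the reference have differences $1$ and $1-s$. Let $\lambda'$ be the weight of $(y_1,y_2)$, whose difference is $z=-s$. For $w\le0$, the first two samples are $y_1$ and $y_2$ with probability at least $e^{sw}/9$. Therefore
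\begin{align*}
\E\lambda'\ge\frac{e^{(1+\alpha)sw}}{18(k+1)^2},\qquad\lambda''\le(k+1)e^{\alpha(1-s)w}.
\end{align*}
The second bound holds because $\lambda''$ vanishes unless the list contains $y_1$ or $y_2$, and is then at most $Q(y^*)$. Since $\alpha(1-s)>(1+\alpha)s$, Lemma~\ref{lem:trap} applies with the single vector $v_1=-1$. From a sufficiently negative $w_0$, with probability at least $1-\delta$, we obtain $w_t\to-\infty$, and the model concentrates on $y_1$. $\square$

\section{Experimental Evidence}

We ran no experiments, but two published findings bear on our results. \citet{ShenETAL:16} tuned $\alpha$ for Chinese-to-English translation. They found that $\alpha=0.1$ harmed BLEU, that $\alpha=0.005$ improved it, and that a much smaller value did less well. The first two values correspond to critical margins of about $0.043$ and $0.0025$. The need for a small exponent agrees with our analysis. The loss at still smaller values is not predicted by it, although $\alpha$ also scales the gradient in their formulation. \citet{EdunovETAL:18} omit the reference because it destabilized their training, whereas in our setting it is the reference that lowers the critical margin. Both studies train neural networks on data that need not be separable, so neither is a test of the theorems.

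\section{Discussion}

We determined the margin above which minimum risk training is guaranteed to succeed for log-linear models. The guarantee comes from a combination of two design choices. The reference keeps errors visible when the model would not sample the correct output, and a small exponent keeps their weight from vanishing. Without the reference the critical margin is $1/3$ for every $\alpha$, and with the reference but $\alpha=1$ it is $1/5$. With both choices it tends to zero.

Our theorems leave open the single value $\gamma=\gamma^*$. Outside the finite problems of Theorem~\ref{thm:last}, they control only the best iterate. We have not optimized the constant $C$, which grows quickly near the threshold. The main open question is how much of the advantage of MRT survives when the features are learned, or when they rank the outputs only approximately.

\end{document}
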